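# The Hardest Convex Map for Localization at High SNR Is a Regular Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent is uniformly distributed over a planar convex map, and its position is observed in isotropic Gaussian noise of standard deviation $\sigma$. We ask which convex map of a given area yields the largest minimum mean square error (MMSE). The natural candidate is the disc, since it has the least wall. We prove that: a) at every noise level, regular polygons with sufficiently many sides are strictly harder than the disc of the same area; b) when the ratio of the area to $\sigma^2$ exceeds a universal threshold, which we do not compute, a hardest convex map exists and every such map is a regular polygon; c) as this ratio grows, the wall length of the hardest map is asymptotic to $\ell_*\sigma$, where $\ell_*\approx4.44$ minimizes an explicit function. A four-term expansion of the largest MMSE follows.

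## I. Introduction

A map improves localization because it excludes positions. Montorsi, Mazuelas, Vitetta and Win [1] modelled a map as a uniform prior and derived Cramér–Rao, Ziv–Zakai and Weiss–Weinstein bounds for it. They also compared maps of equal area. Among rectangles, the square minimizes their Bayesian Cramér–Rao bound when the prior dominates, and in an L-shaped example the total error is rather insensitive to shape. These comparisons suggest a question about the MMSE itself: *for a given floor area, in which convex room is localization hardest?*

Two arguments point to the disc. First, at high signal-to-noise ratio (SNR) a map helps only near its walls, and the disc has the shortest boundary. Second, by the rearrangement inequality of Wang and Madiman [2], the disc minimizes the entropy of the observation at every noise level. By de Bruijn's identity, it is therefore the hardest map for a weighted integral of the MMSE over the noise levels in any interval $(0,\sigma)$.

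Related work in statistics concerns a fixed constraint set. Hartigan [3] showed that the uniform prior on a convex set improves the risk at each point of the set, Marchand and Perron [4] studied Bayes estimators on balls, and Casella and Strawderman [5] studied least favourable priors on intervals.

The closest work we know is in shape optimization. Lamboley, Novruzi and Pierre [6]–[8] proved that a concavity property of the cost forces optimal convex shapes to be polygonal. These results do not identify the polygon. Regular polygons have been identified for certain local costs, as in the work of Lachand-Robert and Peletier [9]. For nonlocal costs they can fail to be optimal even when the number of sides is prescribed [10].

The MMSE is a nonlocal, nonlinear cost, and our competitors are all convex maps of the given area. We show that:

1. the disc is never the hardest map;
2. at high SNR, the problem reduces to an energy for the curvature of the boundary, which is minimized by equal corners at spacing $\ell_*\sigma$;
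3. at all sufficiently high SNRs, every hardest map is exactly a regular polygon.

Section II describes the model. Section III states and discusses the results, Section IV evaluates the constants, and Section V concludes. The proofs are in Appendices A–D.

*Notations:* $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, $\psi\triangleq\phi/\Phi$, and $\phi_2$ is the standard Gaussian density on $\mathbb R^2$. The variables $X,Y$ are independent standard Gaussians. A centred Gaussian $Z$ of variance 2 has density $g(x)=e^{-x^2/4}/(2\sqrt\pi)$ and tail $q(x)=\frac12\operatorname{erfc}(x/2)$. The letters $c,C$ denote positive constants that may change from line to line, and $O(R^{-\infty})$ means $O(R^{-k})$ for every $k$. For an $L$-periodic measure $\mu$,
$$Q_f(\mu)\triangleq\int_{[0,L)}\int_{\mathbb R}f(s-s')\,d\mu(s')\,d\mu(s).$$
Integrals of periodic functions are over one period.

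## II. Reference Scenario

### A. Map Modelling

A *map* is a compact convex set $K\subset\mathbb R^2$ of area $A=\pi R^2>0$ and perimeter $L$. Its boundary $\mathbf x(s)$ is parametrized counterclockwise by arc length, with outer normal $\mathbf n(s)$ and tangent angle $\theta(s)$. The *curvature measure* $\mu\triangleq d\theta$ is nonnegative, has mass $2\pi$ per period, and has an atom at each corner. We define:

- $\varepsilon\triangleq2\pi/L$ and $\nu\triangleq\mu/\varepsilon$, so that $\nu$ has mean density one;
- $\theta_s(t)\triangleq\theta(s+t)-\theta(s)$;
- $M(s)\triangleq\varepsilon+\int_{\mathbb R} e^{-|s-s'|}d\mu(s')$, so that $|\theta_s(t)|\le M(s)e^{|t|}$.

A sequence of maps with $R\to\infty$ is *nearly circular* if, after translation, $K/R$ tends to the unit disc in the Hausdorff metric.

### B. Observation Modelling

The position $\mathbf p$ is uniform on $K$. As in the isotropic case of [1], we observe
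$$\mathbf z=\mathbf p+\sigma\mathbf w,\tag{1}$$
where $\mathbf w$ is an independent standard Gaussian vector. Let $\hat{\mathbf p}(\mathbf z)=\mathbb E\{\mathbf p|\mathbf z\}$ and $\operatorname{mmse}(K,\sigma)=\mathbb E|\hat{\mathbf p}(\mathbf z)-\mathbf p|^2$. A map is *hardest* if it maximizes this quantity among maps of the same area.

Since $\operatorname{mmse}(K,\sigma)=\sigma^2\operatorname{mmse}(K/\sigma,1)$, we take $\sigma=1$ unless $\sigma$ is displayed. With $u\triangleq\mathbb I_K*\phi_2$, we have $\hat{\mathbf p}=\mathbf z+\nabla\ln u$, and Brown's identity [11] reads
$$\operatorname{mmse}(K,1)=2-\frac{F(K)}A,\qquad F(K)\triangleq\int_{\mathbb R^2}\frac{|\nabla u|^2}{u}.\tag{2}$$
Hardest maps thus minimize $F$ at fixed area.

Let $\Gamma(\mathbf p)\triangleq2-\mathbb E_{\mathbf w}|\hat{\mathbf p}(\mathbf p+\mathbf w)-\mathbf p|^2$ be the gain provided by the map at a fixed position. Appendix A verifies the identities
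$$F(K)=\int e(s)\,ds,\qquad e\triangleq\mathbb E\{\mathbf n\cdot(\mathbf x-\hat{\mathbf p}(\mathbf x+\mathbf w))\}=-\mathbb E\{(\mathbf n\cdot\mathbf w)\ln u(\mathbf x+\mathbf w)\},\tag{3}$$
$$\Gamma(\mathbf p)=\mathbb E\int\mathbf n\cdot(\mathbf x-\mathbf p)\,\frac{\phi_2(\mathbf p+\mathbf w-\mathbf x)}{u(\mathbf p+\mathbf w)}\,ds,\tag{4}$$
$$F(K')-F(K)=\int(\mathbb I_{K'}-\mathbb I_K)\,\Gamma+\int u'\,|\hat{\mathbf p}'-\hat{\mathbf p}|^2.\tag{5}$$
In (5), primes refer to a second map $K'$. Identity (4) is a form of Hartigan's computation [3].

## III. Hardest Convex Maps

### A. Circular Maps

**Theorem 1.** *Fix any area and any $\sigma>0$. For all sufficiently large $N$, the regular $N$-gon has a strictly larger MMSE than the disc of the same area.*

The proof is in Appendix A. Passing from the disc to the polygon moves some probability outwards, where the error is larger, on a scale too fine for the estimator to exploit.

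### B. Dependence of the MMSE on Curvature

Define $c_1\triangleq\mathbb E\psi(Y)$, $c_2\triangleq\frac12\mathbb E\psi(Y)^2$, and the even kernels
$$\kappa(x)\triangleq|x|\,q(|x|),\qquad v(x)\triangleq-\int_{|x|}^\infty(t-|x|)\kappa(t)\,dt.\tag{6}$$
Direct integration gives $\int\kappa=1$, $v''=\delta_0-\kappa$, $v(0)=-4/(3\sqrt\pi)$ and $\int v=-3/2$. The following result is proved in Appendix B.

**Proposition 1.** *For nearly circular maps, $\sup M\to0$ and*
$$F(K)=c_1L+2\pi c_2+\frac{c_1}2Q_v(\mu)+\int e_3(\theta_s)\,ds+O\Big(\int M^4ds\Big).\tag{7}$$
*Here $e_3$ is a fixed functional, homogeneous of degree three, such that*
$$|e_3(\theta)-e_3(\tilde\theta)|\le CB^2\int_{\mathbb R}|\theta-\tilde\theta|e^{-2|t|}dt\quad\text{if }|\theta(t)|,|\tilde\theta(t)|\le Be^{|t|}.\tag{8}$$
*If moreover $\sup M=O(\varepsilon)$, then*
$$\Gamma(\mathbf x(s))=c_1(\kappa*\mu)(s)+o(\varepsilon)\ \text{ uniformly in }s,\qquad \lambda(K)=c_1\varepsilon+o(\varepsilon),\tag{9}$$
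*where $\lambda(K)$ is the derivative of $F$ with respect to area along the dilations of $K$.*

No smoothness of the boundary is assumed. Since $v<0$, the quadratic term in (7) favours concentrating the curvature into corners. Doing so at fixed area lengthens the boundary.

### C. Optimal Spacing of the Corners

The balance between these two effects is a one-dimensional problem. Let $\nu$ be any nonnegative $L$-periodic measure of mass $L$ per period, and let $\tau$ be any periodic function with $d\tau=d\nu-ds$. Put
$$\mathcal E(\tau)\triangleq\int\tau^2ds+Q_v(\nu).\tag{10}$$
For the comb $\nu_\ell\triangleq\ell\sum_{n\in\mathbb Z}\delta_{n\ell}$ and $\tau$ of zero mean, the energy per unit length is
$$\omega(\ell)\triangleq\frac{\ell^2}{12}+\ell\sum_{n\in\mathbb Z}v(n\ell).\tag{11}$$

**Proposition 2.** *The function $\omega$ has a unique minimizer $\ell_*$, which lies in $(4.3,4.6)$. Put $\omega_*\triangleq\omega(\ell_*)$ and $T(s)\triangleq\int_s^{s+\ell_*}\tau$. There is an even $C^2$ function $a$, positive for $0<|x|<\ell_*$ and zero elsewhere, with $a''(0)>0$, such that for all $L,\nu,\tau$ as above*
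$$\mathcal E(\tau)\ge L\omega_*+H,\qquad H\triangleq Q_a(\nu)+\frac1{10\ell_*^2}\int T^2ds.\tag{12}$$
*Moreover, $U\triangleq a*\nu_{\ell_*}$ satisfies*
$$\kappa*\nu_{\ell_*}-1=-U''.\tag{13}$$

The proof, in Appendix C, uses the linear programming method of Cohn and Kumar [12]: the interaction is split into a nonnegative part and a positive definite part. Here the masses and the number of the atoms are free, and diffuse measures also compete. Taking $\nu=ds$ and $\tau=0$ shows that $\omega_*<-3/2$.

### D. The Hardest Map at High SNR

**Theorem 2.** *There is a constant $R_0$ such that, if $R/\sigma\ge R_0$, a hardest convex map of area $\pi R^2$ exists and every such map is a regular polygon. As $R/\sigma\to\infty$, its side length $\ell$ and its number of sides $N$ satisfy*
$$\ell=\ell_*\sigma+O(\sigma^2/R),\qquad N=\frac{2\pi R}{\ell_*\sigma}+O(1),\tag{14}$$
*and*
$$\max_K\frac{\operatorname{mmse}(K,\sigma)}{\sigma^2}=2-2c_1\frac\sigma R-2c_2\frac{\sigma^2}{R^2}-c_1\omega_*\frac{\sigma^3}{R^3}+O\Big(\frac{\sigma^4}{R^4}\Big).\tag{15}$$

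The proof is in Appendix D. We add three comments.

1. To leading order, the wall length is set by the noise alone. A larger room has more walls of the same length.
2. By (7), the disc satisfies (15) with $-3/2$ in place of $\omega_*$. It attains the first three terms and misses the fourth.
3. Convexity cannot simply be dropped. A set of fixed area, finely scattered over a very large disc, approximates the uniform prior on that disc. The supremum over arbitrary sets is therefore $2\sigma^2$, and by (2) it is not attained.

## IV. Numerical Results

The series (11) converges very quickly and gives the following values.

| $\ell$ | $0^+$ (disc) | 2 | 3 | 4 | $\ell_*\approx4.44$ | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $-\omega(\ell)$ | 1.500 | 1.522 | 1.600 | 1.690 | 1.703 | 1.679 | 1.514 | 1.182 |

The term $n=0$ alone gives the approximation $\ell_*\approx8/\sqrt\pi\approx4.51$. Quadrature gives $c_1\approx0.903$ and $c_2\approx0.596$.

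For the value $\sigma=3$ m used in [1], a sufficiently large hardest room has walls of about 13.3 m. Its MMSE exceeds that of the disc by about $0.18\,\sigma^5/R^3$, so the disc remains an excellent approximation to the worst-case error. The values in this section are not used in the proofs.

## V. Conclusion

For a uniform prior on a planar convex map and isotropic Gaussian noise, the disc never maximizes the MMSE at fixed area. At sufficiently high SNR every maximizer is a regular polygon, whose walls are about 4.44 noise standard deviations long. Our proof uses compactness and gives no value for $R_0$. The maximizers below this threshold, and those in higher dimensions, remain undetermined.

## Appendix A: Derivation of (3)–(5) and Proof of Theorem 1

*The identities.* Insert $\nabla u(\mathbf z)=-\int\mathbf n\,\phi_2(\mathbf z-\mathbf x)ds$ into $F=\int\nabla u\cdot\nabla\ln u$. This gives the first form of (3), and Gaussian integration by parts gives the second. Note that $e\ge0$, because $\hat{\mathbf p}\in K$.

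By the divergence theorem, the boundary integral in (4) is $-(\Delta u+\mathbf w\cdot\nabla u)/u$, evaluated at $\mathbf p+\mathbf w$. Its expectation is $-\mathbb E\{|\nabla\ln u|^2+2\mathbf w\cdot\nabla\ln u\}=\Gamma(\mathbf p)$.

For (5), use the estimator $\hat{\mathbf p}$ on the map $K'$. Orthogonality and (2) give $F(K')=\int_{K'}\Gamma+\int u'|\hat{\mathbf p}'-\hat{\mathbf p}|^2$. Subtract the case $K'=K$.

For maps in a fixed bounded region, with areas bounded below, $u/\phi_2$ lies between $e^{-C(1+|\mathbf z|)}$ and $e^{C(1+|\mathbf z|)}$. Hence the last term of (5) is $O(d^2)$ whenever
$$|u'-u|+|\nabla(u'-u)|\le d\,e^{C(1+|\mathbf z|)}\phi_2(\mathbf z).\tag{16}$$
One can always take $d$ to be the area of $K\triangle K'$. Thus $F$ is continuous, its first variation is $\Gamma$, and $\lambda(K)=(2A)^{-1}\int\Gamma\,\mathbf x\cdot\mathbf n\,ds$.

*Proof of Theorem 1.* Let $K$ be the disc of radius $R$ centred at the origin. Then $\Gamma$ is smooth and radial. We first show that its radial derivative $\Gamma'(R)$ is negative.

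Write $\mathbf z$ in polar coordinates $(t,\vartheta)$, so that $\hat{\mathbf p}=\beta(t)\mathbf z/t$. Since $u$ is log-concave and has negative radial derivative, $\beta'\le1$ and $\beta<t$. Differentiating the risk at $\mathbf p=(R,0)$ gives
$$-\tfrac12\Gamma'(R)=\mathbb E\{(1-\beta')(R\cos^2\vartheta-\beta\cos\vartheta)+(1-\beta/t)R\sin^2\vartheta\}.$$
Let $\varrho(k)$ be the mean of $\cos\vartheta$ under the density proportional to $e^{k\cos\vartheta}$. It is positive and increasing for $k>0$. Given $t$, the mean of $\cos\vartheta$ is $\varrho(Rt)$. As in [4], $\beta(t)$ is an average of $r\varrho(rt)$ over $r\le R$, so $\beta(t)\le R\varrho(Rt)$. By Jensen's inequality, the first term in the expectation has nonnegative conditional mean. The second is positive almost surely, so $\Gamma'(R)<0$.

Let $K'$ be the concentric regular $N$-gon of the same area. Its radial deviation from the circle has $L^2$ norm of order $N^{-2}$. Therefore
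$$\int(\mathbb I_{K'}-\mathbb I_K)\Gamma=\int(\mathbb I_{K'}-\mathbb I_K)(\Gamma-\Gamma(R))\le-cN^{-4}.$$
In each of the $N$ sectors, $\mathbb I_{K'}-\mathbb I_K$ has integral zero, and its support has area $O(N^{-3})$ and diameter $O(N^{-1})$. So (16) holds with $d=O(N^{-3})$. By (5), $F(K')-F(K)\le-cN^{-4}+CN^{-6}$, which is negative for large $N$. ∎

## Appendix B: Proof of Proposition 1

For nearly circular maps, convexity makes the normals approach the radial direction uniformly. Hence $\sup M\to0$, and for large $R$:

- within distance $\sqrt R$ of a boundary point, $K$ is the region on one side of a single, nearly flat arc;
- each boundary point is within distance 2 of the centre of a unit disc contained in $K$;
- each chord is at least half as long as the shorter arc it subtends.

The second property gives, for every boundary point $\mathbf x$,
$$c\,e^{-C|\mathbf z-\mathbf x|}\phi_2(\mathbf z-\mathbf x)\le u(\mathbf z)\le1.\tag{17}$$

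*1) Localization.* Consider a function $\theta$ and an interval $I$ such that
$$[-h,h]\subset I,\qquad h\ge10,\qquad |I|\le\sqrt R,\qquad |I|^2\sup\nolimits_I|\theta|\le1.$$
Put $(x(t),y(t))=\int_0^t(\cos\theta,\sin\theta)$ and
$$u_{\theta,I}(X,Y)\triangleq\int_I\phi(X-x(t))\,\Phi(Y-y(t))\cos\theta(t)\,dt,\qquad \mathfrak e(\theta,I)\triangleq\mathbb E\{Y\ln u_{\theta,I}(X,Y)\}.\tag{18}$$
The function $u_{\theta,I}$ is the Gaussian smoothing of the region above this arc.

Take $\theta=\theta_s$, with axes along the tangent and the inner normal at $\mathbf x(s)$. That region then agrees with $K$ in the disc of radius $h/2$. For $|\mathbf w|\le h/10$ the two smoothings differ by at most $e^{-0.08h^2}$, and both satisfy (17) at the base point for all $\mathbf w$. Splitting the expectation in (3) at $|\mathbf w|=h/10$ gives
$$|e(s)-\mathfrak e(\theta_s,I)|\le Ce^{-ch^2}.\tag{19}$$

*2) Taylor expansion.* Suppose also that $|\theta(t)|\le Me^{|t|}$ on $\mathbb R$, with $M\le1$. Put $f(r)=\mathfrak e(r\theta,I)$ for $0\le r\le1$. We use three bounds:

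- the $k$-th $r$-derivative of the integrand in (18) is at most $C_kM^ke^{C_k(|t|+|X|+|Y|)}$ times the integrand;
- the integrand is within a factor $e^{C(1+|X|+|Y|)}$ of its value at $r=0$;
- $\int_Ie^{k|t|}\phi(X-t)dt\le C_ke^{k|X|}\int_I\phi(X-t)dt$.

They bound the $k$-th derivative of $\ln u_{r\theta,I}$ by $C_kM^ke^{C_k(|X|+|Y|)}$. Thus $|f^{(k)}|\le C_kM^k$ for $k\ge1$.

Let $e_k(\theta)$ be the expression for $f^{(k)}(0)/k!$ with all integrals over $I$ extended to $\mathbb R$. Separating $|X|\le h/2$ from its complement gives
$$f^{(k)}(0)/k!=e_k(\theta)+O(e^{-ch^2}),\qquad k\le3.\tag{20}$$
The functional $e_3$ is a finite sum of Gaussian averages of products of three factors $\theta$, each evaluated at $t$ or integrated over $[0,t]$. Changing one factor at a time gives (8).

Now choose $h=\frac12\ln(1/M(s))$ and $I=[-h,h]$. Then (19), (20) and Taylor's formula give
$$e(s)=e_0+e_1(\theta_s)+e_2(\theta_s)+e_3(\theta_s)+O(M(s)^4).$$

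*3) The coefficients.* Let $\eta(t)=\int_0^t\theta$, and let $\mathsf G$ denote convolution with $\phi$. The second-order change of $\phi(X-x(t))x'(t)$ is a derivative in $t$ and integrates to zero. To second order, therefore,
$$u_{\theta,\mathbb R}/\Phi(Y)=1-\psi(Y)\,\mathsf G\eta(X)-\tfrac12Y\psi(Y)\,\mathsf G(\eta^2)(X).$$
From $\psi'(y)=-y\psi-\psi^2$ and Gaussian integration by parts,
$$\mathbb E\{Y\ln\Phi(Y)\}=c_1,\qquad-\mathbb E\{Y\psi\}=c_2,\qquad2\,\mathbb E\{Y^2\psi\}+\mathbb E\{Y\psi^2\}=c_1.$$
Hence $e_0=c_1$, $e_1=c_2\,\mathbb E\eta(Z)$, and
$$e_2=-\tfrac12\mathbb E\{Y^2\psi\}\,\mathbb E\{\eta(Z)^2\}-\tfrac12\mathbb E\{Y\psi^2\}\,\mathbb E\{\mathsf G\eta(X)^2\}.$$
For $\theta=\theta_s$ we have $\int\eta(t)ds=\pi t^2$, so $\int e_1ds=2\pi c_2$.

A Fourier mode $\mu_\xi e^{i\xi s}$ of $\mu$ contributes $-\mu_\xi e^{i\xi s}\chi(t)/\xi^2$ to $\eta(t)$, where $\chi(t)=e^{i\xi t}-1-i\xi t$. The case $\xi=0$ is understood as a limit. Gaussian integration gives
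$$\hat\kappa(\xi)=\frac{(2\xi^2+1)e^{-\xi^2}-1}{\xi^2},\qquad \mathbb E|\chi(Z)|^2=2\,\mathbb E|\mathsf G\chi(X)|^2=2\xi^2(1-\hat\kappa(\xi)).$$
Since $\hat v=-(1-\hat\kappa)/\xi^2$, Parseval's identity yields
$$\int e_2\,ds=\frac{c_1}2L\sum_\xi\hat v(\xi)|\mu_\xi|^2=\frac{c_1}2Q_v(\mu).$$
This proves (7).

*4) The gain.* Assume $\sup M=O(\varepsilon)$. In (4), take $\mathbf p=\mathbf x(s)$ and $\mathbf x=\mathbf x(s+t)$, with $|t|\le L/2$. Then
$$\mathbf n\cdot(\mathbf x-\mathbf p)=\int_0^t\sin(\theta_s(t)-\theta_s(t'))\,dt'\le C\varepsilon(1+t^2).$$
For bounded $t$ this equals, up to $O(\varepsilon^3)$, the integral of $|t'|\,d\mu(s+t')$ over the interval between $0$ and $t$.

The ratio in (4) tends to $\phi(X-t)\psi(Y)$, locally uniformly in $(t,\mathbf w)$ and uniformly in $s$. It is bounded by $Ce^{C|\mathbf w|-|t|}$: apply (17) at $\mathbf x$ if $|t|\le8|\mathbf w|$, and at $\mathbf p$ otherwise. Since $\mathbb E\{\phi(X-t)\psi(Y)\}=c_1g(t)$, dominated convergence and Fubini's theorem give the first part of (9). The second follows from $\int\kappa=1$ and $\mathbf x\cdot\mathbf n=R(1+o(1))$. ∎

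## Appendix C: Proof of Proposition 2

For $x>0$,
$$\kappa'=q-xg,\qquad\kappa''=(x^2/2-2)g,\qquad\kappa'''=x(2-x^2/4)g.$$
All sums in this appendix run over $n\ge1$.

*1) A critical spacing.* We have
$$\omega'(\ell)=\frac\ell6-\frac4{3\sqrt\pi}+2\sum[v(n\ell)+n\ell v'(n\ell)].$$
The bound $q\le2g/x$ gives $\kappa\le2g$, $0\le xv'\le4g$ and $-8g/x^2\le v\le0$. Also $\sum g(4.3n)<0.00278$. For $\ell\ge4.3$, the last term of $\omega'$ thus lies in $[-0.006,0.023]$. Since $0.752<4/(3\sqrt\pi)<0.753$, we get $\omega'(4.3)<0<\omega'(4.6)$. Fix a zero $\ell\in(4.3,4.6)$ of $\omega'$.

*2) The positive definite part.* Let
$$f(x)\triangleq\frac{|x|}{2\ell^2}+\sum n\kappa(|x|+n\ell),\qquad b\triangleq f'',\qquad B\triangleq\sum n|\kappa'(n\ell)|.$$
The measure $b$ consists of an atom of mass $\ell^{-2}-2B$ at the origin and a nonnegative density of mass $2B$. Since $x^3g(x)$ decreases for $x\ge4.3$,
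$$4\ell^2B\le4\sum n^2\ell^3g(n\ell)<0.9.$$
Therefore $\hat b(0)=\ell^{-2}$ and $\hat b\ge\ell^{-2}-4B\ge1/(10\ell^2)$.

*3) The decomposition.* Let $a$ be even, zero for $|x|\ge\ell$, and given on $[0,\ell]$ by
$$a(x)=\frac{(\ell-x)^3}{6\ell^2}-\sum n\big[v((n+1)\ell-x)-v((n-1)\ell+x)-2(\ell-x)v'(n\ell)\big].$$
On this interval,
$$a''(x)=\frac{\ell-x}{\ell^2}+\sum n\big[\kappa((n+1)\ell-x)-\kappa((n-1)\ell+x)\big].$$
Substitution gives $a(\ell)=a'(\ell)=a''(\ell)=0$. Telescoping, with $v'(0^+)=1/2$, gives
$$a(0)=\omega'(\ell)=0,\qquad a'(0)=0,\qquad a''(0)=\ell^{-1}-2\sum\kappa(n\ell)>0.$$
In particular, $a\in C^2(\mathbb R)$.

Put $\Lambda(x)=(\ell-|x|)_+$. Then $(\Lambda*b)(x)=f(x+\ell)-2f(x)+f(x-\ell)$. This telescopes to $\kappa(x)$ for $x\ge\ell$, and to $\kappa(x)+a''(x)$ for $0\le x\le\ell$. Hence
$$\kappa=\Lambda*b-a''.\tag{21}$$

*4) Positivity of $a$.* On $(0,\ell)$,
$$a''''(x)=\sum n\big[\kappa''((n+1)\ell-x)-\kappa''((n-1)\ell+x)\big]=-\kappa''(x)+r(x),$$
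where $r(x)=\sum[n\kappa''((n+1)\ell-x)-(n+1)\kappa''(n\ell+x)]$. We check that $a''''$ has only one zero in $(0,\ell)$.

- On $(0,1]$, we have $-\kappa''\ge1.5\,g(1)>0.32$ and $r\ge-\sum(n+1)\kappa''(4.3n)>-0.05$. So $a''''>0$.
- On $[1,2.5]$, the function $\kappa'''$ is log-concave and exceeds $0.06$ at both ends, hence throughout. Since $|\kappa'''|$ decreases beyond 5,
$$|r'|\le\sum\big[n|\kappa'''(4.3n+1.8)|+(n+1)|\kappa'''(4.3n+1)|\big]<0.02.$$
So $a''''$ is strictly decreasing.
- On $[2.5,\ell)$, every bracket in the first expression for $a''''$ is negative. Indeed, $\kappa''$ increases up to $\sqrt8$ and then decreases, and $\kappa''(2.5)>0.06>\kappa''(4.3)$.

The function $a$ vanishes to order two at $0$ and to order at least three at $\ell$. A further zero in $(0,\ell)$ would, by Rolle's theorem, give $a''''$ two zeros there. As $a''(0)>0$, it follows that $a>0$ on $(0,\ell)$.

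*5) The energy bound.* Since $v''=\delta_0-\kappa$, we have $\mathcal E(\tau)=\int\tau\,(\kappa*\tau)-\frac32L$. The function $\Lambda$ is the autocorrelation of $\mathbb I_{[0,\ell]}$. So (21) gives, with $T(s)=\int_s^{s+\ell}\tau$,
$$\mathcal E(\tau)=-L\Big(\frac32+\int a\Big)+Q_a(\nu)+\int T\,(b*T).$$
For $\nu_\ell$ and $\tau$ of zero mean the last two terms vanish, so the first term is $L\omega(\ell)$. The bound on $\hat b$ now proves (12) with $\ell_*=\ell$.

Note that
$$T'(s)=\nu((s,s+\ell_*])-\ell_*\quad\text{a.e.}\tag{22}$$
If $T'=0$, then $\nu$ is $\ell_*$-periodic with mass $\ell_*$ per period. If its $a$-interaction also vanishes, no two points of its support are at a distance in $(0,\ell_*)$. Then $\nu$ is a translate of $\nu_{\ell_*}$. In particular, $\ell_*$ is the unique minimizer of $\omega$.

Finally, (13) follows from (21), $\Lambda*\nu_\ell=\ell^2$ and $\hat b(0)=\ell^{-2}$. ∎

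## Appendix D: Proof of Theorem 2

We need a variant of Hurwitz's Fourier proof of the isoperimetric inequality.

**Lemma.** *Let $K_0$ be the unit disc or, if $K$ is a polygon, the polygon circumscribed about the unit disc with the same side normals as $K$. Let $S$ be its area and $\rho=L/(2S)$. Put $k=h_K-\rho h_{K_0}$, where $h$ denotes the support function. Let $D$ be the zero-mean periodic primitive of $k''+k$. Then*
$$\frac12\int_0^{2\pi}D^2\le\rho^2S-A\le\frac23\int_0^{2\pi}D^2.\tag{23}$$

*Proof.* The measure $h_K''+h_K$ is arc length as a function of the normal angle. So $k''+k$ has total mass $L-2\rho S=0$, and $h_{K_0}=1$ on its support. The cross term in $A=\frac12\int(h_K^2-h_K'^2)$ therefore vanishes. In terms of the Fourier coefficients $k_n$, with $k_0=0$,
$$\rho^2S-A=\pi\sum_{|n|\ge2}(n^2-1)|k_n|^2,\qquad\int D^2=2\pi\sum_{|n|\ge2}\frac{(n^2-1)^2}{n^2}|k_n|^2.$$
Comparing the two sums term by term gives (23). ∎

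### Step 1: Hardest maps exist and are nearly circular

By (7), the disc has $F=2\pi c_1R+O(1)$. Consider any map of area $\pi R^2$ with $F\le CR$, and let $w_0$ be its minimal width. The Cramér–Rao inequality gives $F/A\ge(1+w_0^2/4)^{-1}$, so $w_0\ge c\sqrt R$ for large $R$.

Place a diameter of $K$ on the horizontal segment $[0,d]$. Over $[d/4,3d/4]$, convexity bounds the boundary slopes by 4 and the vertical chords from below by $w_0/8$. For each upper boundary point over $[d/3,2d/3]$, the unit disc centred 10 units below it thus lies in $K$. At such points, since $u\le1$,
$$e\ge\mathbb E\int_K\mathbf n\cdot(\mathbf x-\mathbf y)\,\phi_2(\mathbf x+\mathbf w-\mathbf y)\,d\mathbf y\ge c.$$
Hence $d\le CR$. Blaschke's selection theorem and the continuity of $F$ give a minimizer.

From now on, $K$ runs through a sequence of minimizers with $R\to\infty$. Let $K_\infty$ be a subsequential limit of translates of $K/R$. It has area $\pi$. If $\mathbf x/R$ tends to a smooth boundary point of $K_\infty$, then $K-\mathbf x$ tends locally to a half-plane, and $e\to c_1$ by dominated convergence in (3).

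Parametrize the boundaries by polar angle about an interior point. Fatou's lemma gives $\liminf F/R\ge c_1L(K_\infty)$. So $L(K_\infty)\le2\pi$, and $K_\infty$ is a unit disc.

### Step 2: The curvature is everywhere close to a comb

Let $\gamma(\ell)$ be the mean over $s$ of $e_3(\theta_s)$ when $d\theta=\nu_\ell$. By (8), $\gamma$ is Lipschitz on $[4,5]$. A regular polygon $P$ of area $\pi R^2$ and side $\ell\in[4,5]$ has perimeter $2\pi R+\pi\ell^2/(12R)+O(R^{-3})$. So (7) gives
$$F(P)=2\pi c_1R+2\pi c_2+\frac{\pi c_1\omega(\ell)}R+\frac{2\pi\gamma(\ell)}{R^2}+O(R^{-3}).\tag{24}$$
The number of sides can be chosen so that $\ell=\ell_*+O(1/R)$.

For $K$, take $\tau$ of zero mean and apply the Lemma with $K_0$ the disc, so that $\rho=1/\varepsilon$. Along the graph of $\theta$, with its jumps filled in, $D+\tau$ is constant and $d\theta=\varepsilon(ds+d\tau)$. Thus $\int D^2d\theta\ge\varepsilon\int\tau^2ds$, and
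$$L-2\pi R\ge\frac{\pi(\rho^2-R^2)}\rho\ge\frac{\varepsilon^2}2\int\tau^2ds.$$
Insert this into (7), apply (12), and compare with (24). Using $\omega_*<0$, $\varepsilon\le1/R$ and $\varepsilon R\to1$, we obtain
$$\frac{c_1}2H\le2\pi\gamma(\ell_*)-\varepsilon\int e_3(\theta_s/\varepsilon)\,ds+o(1)\Big(1+\varepsilon\int\bar M^3ds\Big),\qquad\bar M\triangleq M/\varepsilon.\tag{25}$$

Put $W=e^{-|\cdot|}*|T|$. Convolving (22) with $e^{-|\cdot|}$ and integrating by parts gives $\bar M\le C(1+W)$. Also $\int W^2\le CH$ and $\sup W\le C\sqrt H$. Since $\bar M^3\le C+C\bar MW^2$ and $\varepsilon\sup\bar M\to0$,
$$\varepsilon\int\bar M^3ds\le C+o(1)H.$$
By (8), $|e_3(\theta_s/\varepsilon)|\le C\bar M^3$. So (25) gives $H=O(1)$, and therefore $\sup\bar M=O(1)$.

The translates of the measures $\nu$ are now precompact in the vague topology. Suppose that, along a sequence of translates, the contribution to $H$ from each fixed bounded interval tends to zero. By the argument following (22), every limit is then a translate of $\nu_{\ell_*}$.

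Together with (8), this gives the following statement. For each $\delta>0$ there are $t_0,\delta'>0$ such that the mean of $e_3(\theta_{s'}/\varepsilon)$ over $s'\in[s,s+\ell_*]$ is within $\delta$ of $\gamma(\ell_*)$, unless $[s-t_0,s+t_0]$ contributes at least $\delta'$ to $H$. The exceptional $s$ have measure at most $2t_0H/\delta'=O(1)$, whereas $L\to\infty$.

Hence $\varepsilon\int e_3(\theta_s/\varepsilon)ds\to2\pi\gamma(\ell_*)$, and (25) improves to $H\to0$. It follows that *every* sequence of translates of $\nu$ has a subsequence converging to a translate of $\nu_{\ell_*}$. Since $T$ is uniformly Lipschitz, also $\sup|T|\to0$.

### Step 3: Hardest maps are polygons

Choose base points so that $\nu\to\nu_{\ell_*}$. Near the base point, write $K$ as the region above a convex graph $\eta$ over $I=(-2\ell_*/3,2\ell_*/3)$. Then $\eta''/\varepsilon\to\ell_*\delta_0$ on $I$, and the barycentre $x_0$ of $\eta''|_I$ tends to zero.

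Let $\zeta\ge0$ be the difference between $\eta$ and the maximum of its two one-sided tangents at the ends of $I$. Extended by zero, it satisfies $\zeta''=\eta''|_I-\eta''(I)\delta_{x_0}$. Replacing $\eta$ by $\eta-t\zeta$ preserves convexity for $0\le t\le1$. We restore the area by a dilation. Minimality at $t=0$ then gives
$$\int_I(\Gamma-\lambda)\,\zeta\,dx\ge0,\tag{26}$$
where $\Gamma$ is evaluated on the graph.

Define $U_R$ by $c_1\varepsilon U_R''=\lambda-\Gamma$ and $U_R(0)=U_R'(0)=0$. By (9) and (13), $U_R\to U$ in $C^2(\bar I)$. Two integrations by parts turn (26) into
$$\int_I\big[U_R(x)-U_R(x_0)-U_R'(x_0)(x-x_0)\big]\,d\eta''(x)\le0.$$
By Proposition 2, $U(0)=U'(0)=0$, $U''(0)>0$, and $U>0$ on $\bar I\setminus\{0\}$. For large $R$, the bracket is therefore positive at every $x\ne x_0$. So $\eta''|_I$ is a single atom.

The same argument applies at each point of the limiting comb, and the corresponding windows cover the line. Since the base points in Step 2 were arbitrary, $K$ is a polygon for large $R$.

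Let $N$ be its number of sides. Let $\alpha_j$ be the exterior angle at the vertex $s_j$, and put $\ell_j=s_{j+1}-s_j$. We have also shown that $\ell_j\to\ell_*$ and $R\alpha_j\to\ell_*$, uniformly in $j$.

### Step 4: A uniformly convex reduced energy

Now apply the Lemma with $K_0$ the circumscribed polygon, so that $S=\sum_j\tan(\alpha_j/2)$ and $\rho\varepsilon=1+O(R^{-2})$. Put $m_j=\rho\alpha_j$. Let $D_j$ be the constant value of $D$ on the normal angles at vertex $j$. Then $\sum_j\alpha_jD_j=0$ and
$$\ell_j=\rho\Big(\tan\frac{m_j}{2\rho}+\tan\frac{m_{j+1}}{2\rho}\Big)+D_{j+1}-D_j.\tag{27}$$

Let $\tau_j$ be the midpoint of the jump of $\tau$ at $s_j$. We have $\ell_*\tau_j=T(s_j-\ell_*/2)\to0$ uniformly. By (27), the increments of $D_j+\tau_j$ are $O(R^{-2})$. Since $N=O(R)$ and $\sum_j\alpha_jD_j=0$, it follows that $\max_j|D_j|\to0$.

Keep $\rho$ and $N$ fixed. Regard $(m,D)$ as free variables in a small cube $|m_j-\ell_*|,|D_j|\le d_0$. Define $\alpha_j=m_j/\rho$, define $\ell_j$ by (27), and extend these data periodically. The resulting polygonal chain need not close.

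Let $J=\lceil\ln R\rceil$. Let $E_j(\ell,\alpha)$ be the integral over side $j$ of $\mathfrak e(\theta_s,I)$, where $I$ corresponds to the sides $j-J,\dots,j+J$. Suppose that $\ell_i\in[4,5]$ and $0\le\alpha_i\le5/\rho$, and parametrize each side in (18) by $[0,1]$. A partial derivative of order $k$ of the integrand is then at most $[CJ(J+|X|+|Y|)]^k$ times the integrand. So all derivatives of $E_j$ up to order six are $O(J^C)$.

Let $\Delta_j$ be $E_j$ minus its second-order Taylor polynomial in $\alpha$ at $\alpha=0$. By the integral form of the remainder, the second derivatives of $\Delta_j$ in $(m,D)$ are $O(J^CR^{-3})$. Define
$$\Psi(m,D)\triangleq\sum_{j=1}^N\Big[2\rho^3\Big(\tan\frac{\alpha_j}2-\frac{\alpha_j}2\Big)+m_jD_j^2+\sum_{i\in\mathbb Z}m_im_jv(s_i-s_j)+\frac{2\rho^2}{c_1}\Delta_j\Big].$$

*Claim: for a fixed small $d_0$ and all large $R$, the Hessian of $\Psi$ is at least $c$ times the identity on the cube.*

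Let $\Psi_0$ be obtained from $\Psi$ by dropping $\Delta_j$, replacing the first term by $m_j^3/12$, and replacing (27) by $\ell_j=\frac12(m_j+m_{j+1})+D_{j+1}-D_j$. Each $\Delta_j$ involves only $O(J)$ consecutive variables. So the Hessian of $\Psi-\Psi_0$ has operator norm $O(J^C/R)$.

Consider the function $\tau$ with slope $-1$ and jumps $m_j$, whose jump midpoints are $-D_j$. Periodicity of $\tau^3$ gives $\int\tau^2=\sum_j(m_j^3/12+m_jD_j^2)$, so $\Psi_0=\mathcal E(\tau)$. For $\ell_*/4\le t\le3\ell_*/4$,
$$T(s_j-t)=-\ell_*D_j+(\ell_*/2-t)(m_j-\ell_*).$$
Therefore (12) gives
$$\Psi_0-\omega_*\sum_jm_j\ge c\sum_j\big[(m_j-\ell_*)^2+D_j^2\big],\tag{28}$$
with equality at the centre of the cube. The Hessian of $\Psi_0$ at the centre is thus at least $2c$ times the identity, uniformly in $N$.

The $(i,j)$ interaction involves $O(1+|i-j|)$ consecutive variables, and its derivatives up to order three are $O(e^{-|i-j|})$. So the Hessian of $\Psi_0$ varies over the cube by at most $Cd_0$ in operator norm. This proves the claim.

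### Step 5: Hardest maps are regular

For a closed polygon, define
$$\Theta\triangleq F-c_1L-2\pi c_2-\frac{c_1}2Q_v(\mu)-\sum_j\Delta_j.$$
Use (19) and (20) with $h=4J$, together with the integrals of $e_1$ and $e_2$ from Appendix B. They show that $\Theta=O(R^{-\infty})$ for nearly circular polygons with $\ell_j,m_j\in[4,5]$. Since $L=2\rho S$, the lower bound in (23) gives
$$F(K)-\frac{c_1A}\rho\ge\pi c_1\rho+2\pi c_2+\frac{c_1}{2\rho^2}\Psi(m,D)+\Theta(K).\tag{29}$$

Let $P'$ be the regular $N$-gon of inradius $\rho$, with area $A'$ and perimeter $L'$. Its coordinates are $m_j=\bar m\triangleq2\pi\rho/N$ and $D_j=0$, and it satisfies (29) with equality. For $K$, put
$$\delta^2\triangleq\sum_j[(m_j-\bar m)^2+D_j^2].$$

By cyclic symmetry, the $m$-derivatives of $\Psi$ at $P'$ are all equal, and so are the $D$-derivatives. The latter vanish, because adding a constant to $D$ affects only $\sum_jm_jD_j^2$. Since $\sum_j(m_j-\bar m)=0$, the claim gives $\Psi(m,D)\ge\Psi(\bar m,0)+c\delta^2$.

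Taylor expansion of $S$ and the two bounds in (23) give
$$|A'-A|\le C\delta^2/R,\qquad|L'-L|\le C\delta^2.$$
Let $P$ be the dilate of $P'$ with area $A$. By (9), $F(P')-F(P)=(c_1/\rho)(1+o(1))(A'-A)$. Combining this with (29),
$$0\ge F(K)-F(P)\ge cR^{-2}\delta^2+\Theta(K)-\Theta(P').\tag{30}$$
In particular, $\delta=O(R^{-\infty})$. It remains to show that $\delta=0$.

Let $\mathbf V,\mathbf V'\in\mathbb R^{2N}$ list the vertices of $K$ and $P'$. After a rigid motion, summing the side vectors gives $|\mathbf V-\mathbf V'|\le R^C\delta$.

On the ball of radius $R^{-2}$ about $\mathbf V'$, we have $\Theta=O(R^{-\infty})$, and the third derivatives of $\Theta$ in the vertices are $O(R^C)$. For the $\Delta_j$, this derivative bound follows from Step 4, and for $L$ and $Q_v$ it is immediate. For $F$, use (3) and write $u$ as a sum of integrals over the triangles joining the centre to the sides, each parametrized affinely. A derivative of order $k\le3$ of each integrand is at most $C(R+|\mathbf w|)^k$ times that integrand, which gives the bound.

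For a $C^3$ function on $[-t,t]$, Taylor's formula gives
$$|f'(0)|+t|f''(0)|\le C\big(t^{-1}\sup|f|+t^2\sup|f'''|\big).$$
Apply this along lines, with $t=R^{-k}$ and $k\ge3$ arbitrary. It shows that $\nabla\Theta$ and $\nabla^2\Theta$ are $O(R^{-\infty})$ on the ball of half the radius.

The function $\Theta$ is invariant under rigid motions and cyclic relabelling. So its gradient at $\mathbf V'$ consists of radial vectors with a common coefficient. It is therefore an $O(R^{-\infty})$ multiple of $\nabla L(\mathbf V')$. Moreover,
$$\nabla L(\mathbf V')\cdot(\mathbf V-\mathbf V')=L-L'+O(|\mathbf V-\mathbf V'|^2)=O(R^C\delta^2).$$
Hence $\Theta(K)-\Theta(P')=O(R^{-\infty})\,\delta^2$. For large $R$, (30) forces $\delta=0$, so $K$ is regular. The sequence of minimizers was arbitrary, which proves the existence of $R_0$.

### Step 6: The side length

The side $\ell$ of $K$ tends to $\ell_*$, and (28) gives $\omega(\ell)-\omega_*\ge c(\ell-\ell_*)^2$. Use (24) to compare $K$ with a regular polygon of the same area and side $\ell_*+O(1/R)$. Since $\gamma$ is Lipschitz,
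$$c(\ell-\ell_*)^2\le C|\ell-\ell_*|/R+C/R^2.$$
So $\ell=\ell_*+O(1/R)$, and $N=L/\ell=2\pi R/\ell_*+O(1)$. Substituting (24) into (2) and restoring $\sigma$ gives (14) and (15). ∎
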